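# A Short Proof That the Imitative Logit Dynamic Converges to Wardrop Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the imitative logit dynamic (ILD), travelers reweight their routes each day by an exponential function of cost. Li et al. (2022) based their algorithms for Stackelberg congestion games on the following theorem: if the route cost is $\beta$-cocoercive, the step size is below $2\beta$, and the initial strategy uses every route of some Wardrop equilibrium, then ILD converges to a Wardrop equilibrium. We give a short, self-contained proof. It rests on one estimate of the normalizing constant of the update, derived from Hoeffding's lemma. The estimate yields a Lyapunov function, and its equality case is Wardrop's condition. Mirror descent, variational inequalities, Pinsker's inequality and a separate study of fixed points are not needed. The same argument covers all step sizes up to and including $4\beta$, a bound that cannot be improved.

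## 1 Introduction

In a congestion game, travelers choose among routes whose costs depend on everyone's choices. At a Wardrop equilibrium (WE), only the cheapest routes are used (Wardrop, 1952). A planner who wants to optimize tolls or capacities must predict this state and differentiate it with respect to the design. Li et al. (2022) do so by replacing the equilibrium with the limit of a smooth iteration, the *imitative logit dynamic* (ILD). Their main theorem (Theorem 4.6 in that paper) justifies the replacement, and its proof is the subject of this note.

### 1.1 Challenges

A proof has to overcome two obstacles. First, the step size is constant. The textbook estimate for exponential weights incurs an error at each step, and this error persists at equilibrium whenever some route is strictly more expensive than a competing one. Second, ILD has fixed points that are not equilibria. Every pure strategy is fixed, for instance, so it is not enough to show that the iterates come to rest.

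Li et al. (2022) handle the obstacles separately. They recast ILD as mirror descent to show that successive iterates approach each other. They then show that cluster points are fixed points, and use a further lemma to identify these fixed points as equilibria.

### 1.2 Motivation

Because ILD has a closed form, the change in the natural Lyapunov function can be computed exactly. The only term that needs estimating is the normalizing constant. To estimate it, we write the current cost of a route as

$$
\text{minimum cost at equilibrium}\;+\;\text{excess cost at equilibrium}\;+\;\text{deviation from equilibrium cost}.
$$

The first part cancels. The second is nonnegative and can be dropped. The third produces a quadratic error, which cocoercivity absorbs. If nothing is lost in these steps, then the deviation is zero and no used route has excess cost, so the current state is a WE.

### 1.3 Main contributions

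We turn this observation into a proof in which one inequality removes both obstacles. Besides compactness, the proof needs only the arithmetic–geometric mean (AM–GM) inequality and Hoeffding's lemma, whose short proof is included. It adds no hypothesis to the theorem: equilibria may be non-unique or lie on the boundary, and the cost need not be differentiable or have a potential. As a by-product, the admissible range of the step size $r$ grows from $0<r<2\beta$ to the optimal range $0<r\le 4\beta$.

### 1.4 Organization

Section 2 reviews earlier proofs and credits the tools we borrow. Section 3 sets up the game, and Section 4 states the theorem. Section 5 concludes. Appendix A contains the complete proof and compares it with the original one.

### 1.5 Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The support of a nonnegative vector $p$ is $\operatorname{supp}(p)=\{k:p_k>0\}$. Logarithms are natural.

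## 2 Related Work

We first discuss convergence results close to the theorem (Section 2.1), and then the origins of our tools (Section 2.2).

### 2.1 Convergence under cocoercivity

Marcotte and Wu (1995) proved convergence of the Euclidean projection method for cocoercive costs. Comparing the current cost with the equilibrium cost, as we also do, is standard in that line of work. Li et al. (2022) adapted their argument to the Kullback–Leibler (KL) divergence. Li, Wang and Nie (2023) analyzed the cumulative logit model, which reduces to ILD when its parameters are constant. Their proof likewise converts the update into a convex program and then into a variational inequality.

Bùi and Combettes (2021) treat Bregman forward–backward iterations in great generality. They require a solution in the interior of the domain of the Bregman kernel, which for entropy means an equilibrium that uses every route.

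### 2.2 Lyapunov methods for exponential weights

The product we use as a Lyapunov function is that of Hofbauer, Schuster and Sigmund (1979) for the continuous-time replicator dynamic. Tracking its logarithm through the normalizing constant follows Freund and Schapire (1999). Bounding that constant by the lemma of Hoeffding (1963) is the usual route to regret bounds (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Mertikopoulos and Zhou (2019) use related estimates to obtain convergence in games with decreasing step sizes. Our passage to the limit combines the invariance argument of LaSalle (1976) with the device, associated with Opial (1967), of reusing a cluster point as the reference solution.

None of these tools is new. What we add is the way they are combined in Lemma A.2, where Hoeffding's lemma is applied to the cost deviation alone and the equilibrium condition is read off from the equality case.

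## 3 Problem Formulation

Let $\mathcal K$ be a finite set of routes, partitioned into nonempty sets $\mathcal K_w$, one for each origin–destination (OD) pair $w\in\mathcal W$. For $a\in\mathbb R^{\mathcal K}$, write $a_w=(a_k)_{k\in\mathcal K_w}$. The travelers' strategies form the compact set

$$
\mathcal P=\Big\{p\in\mathbb R^{\mathcal K}:\ p\ge 0,\ \ \sum_{k\in\mathcal K_w}p_k=1\ \text{ for all } w\in\mathcal W\Big\},
$$

and route costs are given by a function $c:\mathcal P\to\mathbb R^{\mathcal K}$. In Li et al. (2022), the cost also depends on a leader's decision $z$. That decision is fixed throughout their theorem, so we suppress it and write $\beta$ for their constant $c_z$.

**Definition 3.1.** A strategy $p\in\mathcal P$ is a *WE* if $c_k(p)=\min_{j\in\mathcal K_w}c_j(p)$ whenever $k\in\mathcal K_w$ and $p_k>0$. The set of such strategies is $\mathcal P^*$.

**Definition 3.2.** For $\beta>0$, the cost $c$ is *$\beta$-cocoercive* if

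$$
\langle c(p)-c(q),\,p-q\rangle\ \ge\ \beta\,\|c(p)-c(q)\|^2\qquad\text{for all }p,q\in\mathcal P.
$$

By the Cauchy–Schwarz inequality, such a cost is $1/\beta$-Lipschitz, and hence continuous.

## 4 Convergence of ILD to WE

Given a step size $r>0$ and a strategy $p^0\in\mathcal P$, ILD is the iteration $p^{t+1}=h(p^t)$, where

$$
h_k(p)=\frac{p_k\,e^{-r c_k(p)}}{Z_w(p)}\quad(k\in\mathcal K_w),\qquad Z_w(p)=\sum_{k\in\mathcal K_w}p_k\,e^{-r c_k(p)}. \tag{4.1}
$$

Since $Z_w>0$, the map $h:\mathcal P\to\mathcal P$ is continuous whenever $c$ is. Section 4.1 introduces the quantity that ILD increases, and Section 4.2 states the theorem.

### 4.1 Interpretation by likelihood

For $p,q\in\mathcal P$, define

$$
V_q(p)=\prod_{k\in\operatorname{supp}(q)}p_k^{\,q_k}\ \in[0,1].
$$

This can be read as the likelihood that the strategy $p$ assigns to the pattern of choices $q$. The function $V_q$ is continuous on all of $\mathcal P$, and $V_q(p)>0$ exactly when $\operatorname{supp}(q)\subseteq\operatorname{supp}(p)$. It carries the same information as the KL divergence, which equals $\log(V_q(q)/V_q(p))$, but it stays finite on the boundary.

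**Lemma 4.1.** *If $p,q\in\mathcal P$ and $p\neq q$, then $V_q(p)<V_q(q)$.*

*Proof.* This is the AM–GM inequality; the details are in Appendix A.1. ∎

### 4.2 Convergence analysis

The reason for convergence is that a step of ILD never makes an equilibrium less likely.

**Theorem 4.2.** *Let $c$ be $\beta$-cocoercive and let $0<r\le 4\beta$. Suppose that $\operatorname{supp}(p^*)\subseteq\operatorname{supp}(p^0)$ for some $p^*\in\mathcal P^*$. Then the ILD sequence $(p^t)$ converges to a point $\hat p\in\mathcal P^*$, and $h(\hat p)=\hat p$.*

*Proof.* The proof is given in Appendix A.2. ∎

The support hypothesis is the condition that Li et al. (2022) write as $\mathcal Q(p^0)\cap\mathcal P^*(z)\ne\emptyset$. Their Theorem 4.6 is therefore the case $r<2\beta$. Appendix A.3 compares the two proofs and shows that the conclusion can fail for every $r>4\beta$.

## 5 Conclusions

The convergence of ILD under cocoercivity follows from one bound on the normalizing constant of the update. The bound makes the likelihood of every equilibrium nondecreasing, and it is tight only at an equilibrium. Since the limit is obtained by compactness, the argument gives no rate for the convergence of $p^t$. Such a rate would help decide how many steps of ILD to unroll in bilevel applications.

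## Appendix A. Proofs in Section 4 and Further Discussions

### A.1 Proof of Lemma 4.1

Fix $w$, and let $k$ range over $\mathcal K_w\cap\operatorname{supp}(q)$. By the weighted AM–GM inequality, the factor that $w$ contributes to $V_q(p)/V_q(q)$ satisfies

$$
\prod_k (p_k/q_k)^{q_k}\ \le\ \sum_k p_k\ \le\ 1 .
$$

Equality throughout forces all the ratios $p_k/q_k$ to equal $1$, and then $p_w=q_w$. ∎

### A.2 Proof of Theorem 4.2

We use two lemmas, proved in Sections A.2.1 and A.2.2. The first is a form of Hoeffding's lemma.

**Lemma A.1.** *For every probability vector $y\in\mathbb R^n$ and every $v\in\mathbb R^n$,*

$$
\log\sum_k y_k e^{v_k}\ \le\ \langle y,v\rangle+\tfrac14\|v\|^2,
$$

*with equality only if $v=0$.*

**Lemma A.2.** *Let $c$ be $\beta$-cocoercive, $0<r\le4\beta$, $q\in\mathcal P^*$ and $p\in\mathcal P$. Then $V_q(h(p))\ge V_q(p)$. If $V_q(h(p))=V_q(p)>0$, then $p\in\mathcal P^*$.*

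To prove the theorem, use compactness to choose a subsequence $p^{t_j}\to\hat p\in\mathcal P$. By continuity, $p^{t_j+1}\to h(\hat p)$.

The support hypothesis gives $V_{p^*}(p^0)>0$. By Lemma A.2, $V_{p^*}(p^t)$ is nondecreasing, so it has a limit $\ell\in(0,1]$. Hence $V_{p^*}(h(\hat p))=V_{p^*}(\hat p)=\ell>0$, and the same lemma gives $\hat p\in\mathcal P^*$.

Now apply Lemma A.2 with $q=\hat p$. The sequence $V_{\hat p}(p^t)$ is nondecreasing, so it converges to its subsequential limit $V_{\hat p}(\hat p)$. Every cluster point $p'$ of $(p^t)$ thus satisfies $V_{\hat p}(p')=V_{\hat p}(\hat p)$, and equals $\hat p$ by Lemma 4.1. As $\mathcal P$ is compact, $p^t\to\hat p$. Finally, $h(\hat p)=\lim p^{t+1}=\hat p$. ∎

#### A.2.1 Proof of Lemma A.1

Let $\psi(\theta)=\log\sum_k y_ke^{\theta v_k}$. Differentiation shows that $\psi'(\theta)$ and $\psi''(\theta)$ are the mean and variance of $v$ under the probabilities $\pi_k=y_ke^{\theta v_k-\psi(\theta)}$. With $m=\frac12(\max v+\min v)$, every entry satisfies $(v_k-m)^2\le\frac14(\max v-\min v)^2\le\frac12\|v\|^2$. Therefore

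$$
\psi''(\theta)=\sum_k\pi_k(v_k-m)^2-(\psi'(\theta)-m)^2\ \le\ \tfrac12\|v\|^2-(\psi'(\theta)-m)^2 .
$$

Since $\psi(0)=0$ and $\psi'(0)=\langle y,v\rangle$, Taylor's formula gives

$$
\psi(1)=\langle y,v\rangle+\int_0^1(1-\theta)\,\psi''(\theta)\,d\theta\ \le\ \langle y,v\rangle+\tfrac14\|v\|^2 .
$$

Equality requires both $\psi''\equiv\frac12\|v\|^2$ and $\psi'\equiv m$ on $[0,1]$. The latter gives $\psi''\equiv0$, so $v=0$. ∎

#### A.2.2 Proof of Lemma A.2

Each block $q_w$ sums to $1$, so substituting (4.1) into $V_q$ gives

$$
V_q(h(p))=V_q(p)\,e^{-\Delta},\qquad\text{where}\quad \Delta=r\langle c(p),q\rangle+\sum_w\log Z_w(p).
$$

Put $\delta=c(p)-c(q)$ and $b_w=\min_{k\in\mathcal K_w}c_k(q)$. For $k\in\mathcal K_w$ we have $c_k(p)=c_k(q)+\delta_k\ge b_w+\delta_k$. Using this, and then Lemma A.1 with $y=p_w$ and $v=-r\delta_w$, we obtain

$$
\log Z_w(p)\ \le\ -rb_w+\log\sum_{k\in\mathcal K_w}p_ke^{-r\delta_k}\ \le\ -rb_w-r\langle\delta_w,p_w\rangle+\frac{r^2}{4}\|\delta_w\|^2. \tag{A.1}
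$$

Because $q$ is a WE, $\langle c(p),q\rangle=\sum_w b_w+\langle\delta,q\rangle$. Summing (A.1) over $w$ and applying cocoercivity yields

$$
\Delta\ \le\ -r\langle\delta,p-q\rangle+\frac{r^2}{4}\|\delta\|^2\ \le\ -r\Big(\beta-\frac r4\Big)\|\delta\|^2\ \le\ 0 .
$$

This proves the first claim.

If $V_q(h(p))=V_q(p)>0$, then $\Delta=0$, so both inequalities in (A.1) are equalities for every $w$. Equality in the second gives $\delta=0$, that is, $c(p)=c(q)$. Equality in the first gives $c_k(q)=b_w$ for every $k\in\mathcal K_w$ with $p_k>0$. Together, these say that $p$ is a WE. ∎

### A.3 Theorem 4.2 and existing results

**Comparison of proofs.** The proof of Li et al. (2022) draws on their mirror descent interpretation of ILD, the variational inequality formulation of WE, and nine lemmas stated in their Appendix A.2. The table shows what replaces each part.

| Task | Li et al. (2022) | This note |
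|---|---|---|
| Describe one step | Convex subproblem, its optimality condition on a face of $\mathcal P$, and the three-point identity | Substitute (4.1) into $V_q$ |
| Prove monotonicity | Strong convexity of entropy (Pinsker's inequality), a norm comparison, cocoercivity, and Young's inequality | Inequality (A.1) and cocoercivity |
| Show that a cluster point is a WE | Steps tend to zero, so the point is fixed; a separate lemma uses cocoercivity again to show that it is a WE | Equality case of (A.1) |

Their written proof ends once a cluster point is known to be a WE. The standard step from there to convergence of the whole sequence is included in our proof of Theorem 4.2.

The larger step size is secondary to the simplification. Their argument could also reach $r<4\beta$ if its norm comparison were sharpened for vectors whose entries sum to zero, although the resulting descent estimate vanishes at $r=4\beta$.

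**Sharpness.** Take one OD pair with two routes and the $\beta$-cocoercive cost $c(p)=p/\beta$. In the coordinate $s=\log(p_1/p_2)$, ILD reads

$$
s\ \mapsto\ s-\frac r\beta\tanh\frac s2 .
$$

If $r>4\beta$, the function $\frac r\beta\tanh\frac s2-2s$ is positive for small $s>0$ and negative for large $s$, so it has a zero $\bar s>0$. The orbit of $\bar s$ has full support and alternates between $\bar s$ and $-\bar s$, so it does not converge.

This example is known: Chotibut et al. (2018, Theorem 3.9) determine its dynamics, with their parameter $a$ equal to $2r/\beta$. Theorem 4.2 shows that their convergence range $a\le 8$ for this two-route game is valid for every $\beta$-cocoercive cost, with any number of routes and OD pairs.
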